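\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\TMNC}{\textsc{TMNC}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cL}{\mathcal L}

\title{Threshold Minimum Cut in Directed and Node-Weighted Graphs:\\
Fourth-Root Approximation and a Time--Ratio Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A threshold minimum cut separates at least $k$ of $m$ terminals from a root at
minimum cost. We treat node cuts and directed cuts in arbitrary $n$-vertex
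graphs with arbitrary nonnegative costs. Our algorithms are deterministic, meet
the quota exactly, and have ratios that do not depend on $n$. First, for every
$r\ge1$, an $r$-approximation can be found in time $n^{(1+m/r^4)\polylog m}$.
Second, for every $\varepsilon\in(0,1]$, the ratio
$m^{1/4+\varepsilon}\polylog m$ is attained in time
$n^{O(\log(2/\varepsilon))}$. In particular, the ratio $m^{1/4}\polylog m$ takes
time $n^{O(\log\log m)}$. Third, when $k\le\sqrt m$, the ratio
$m^{1/4}\polylog m$ is attained in polynomial time. The problem contains Minimum
$k$-Union, so under the Hypergraph Dense versus Random conjecture no
polynomial-time algorithm has an exponent below $1/4$.
\end{abstract}

\section{Introduction}

A defender of a network often needs to protect enough targets rather than all
of them. Threshold cuts model this requirement. We are given a graph with $n$
vertices, a root $s$, a set $T$ of $m$ terminals and a quota $k$, and we look for
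the cheapest cut that separates at least $k$ terminals from $s$.

Duan~\cite{Duan} gave an $O(\log n)$-approximation for undirected edge cuts, and
constant factors for planar edge cuts and bounded-degree planar node cuts. That
work does not cover the threshold minimum node cut problem (\TMNC) on general
graphs, or directed graphs. These are the cases needed for attack graphs, one of
its motivating applications. They contain Minimum $k$-Union, which is
conjectured to be hard to approximate within $m^{1/4-\varepsilon}$, while general
submodular methods give a ratio of about $\sqrt m$. We show that the exponent
$1/4$ is attainable, and we bound the time needed to approach it, to reach it
and to go below it.

\paragraph{Our results.}
Throughout, $\tO$ hides a fixed power of $\log m$. The following guarantees hold
for node or edge cuts, in directed or undirected graphs, with arbitrary
nonnegative costs. All algorithms are deterministic and separate at least $k$
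terminals.
\begin{enumerate}[leftmargin=*]
\item For every $r\ge1$ there is an $r$-approximation with running time
$n^{(1+m/r^4)\polylog m}$. Thus the ratio $m^{1/4-\delta}$ takes time
$n^{\tO(m^{4\delta})}$ for $0\le\delta\le1/4$.
\item For every $\varepsilon\in(0,1]$ there is an
$\tO(m^{1/4+\varepsilon})$-approximation with running time
$n^{O(\log(2/\varepsilon))}$. Hence the ratio $\tO(m^{1/4})$ takes time
$n^{O(\log\log m)}$.
\item There is a polynomial-time $\tO(\max\{m^{1/4},\sqrt k\})$-approximation.
For $k\le\sqrt m$ this removes the $\varepsilon$ from the exponent.
\end{enumerate}
The exponent $1/4$ is optimal for polynomial time under the Hypergraph Dense
versus Random conjecture. We do not prove that the running times are optimal.

The algorithms list sets of terminals until one of them overlaps an unknown
optimal solution so much that a maximum flow computation exposes a good cut.
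For large quotas we shrink a set. Each guess can double the progress made so
far, which explains the logarithmic dependence on $1/\varepsilon$. For small
quotas we grow a set, and the growth needs no guessed vertices.

The difficulty in growing a set is that a terminal may need different routes in
different sets, and these routes may be long. We handle this with a flow program
that measures how thinly the terminals can spread their flow. Its primal
solution gives a starting set that is better by some factor $\rho$. Its dual
solution gives a growth step, valid for all the routes we use, that is worse by
the same factor. The two factors cancel.

\section{Related Work}

Hayrapetyan, Kempe, P\'al and Svitkina~\cite{HKPS} studied rooted unbalanced
cuts and gave bicriteria algorithms. Duan's exact-quota algorithm for undirected
edge cuts rests on R\"acke's decomposition trees~\cite{Racke}. Such trees cannot
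represent vertex cuts with polylogarithmic loss~\cite{RSS}.

The cost of separating a set of terminals from the root is a monotone submodular
function. The sketch of Goemans, Harvey, Iwata and Mirrokni~\cite{GHIM} therefore
gives an $\tO(\sqrt m)$-approximation. Svitkina and Fleischer~\cite{SF} showed
that polynomially many value queries cannot do substantially better for general
monotone submodular functions. Our algorithms use the paths of the flows, and
not only their values.

The closest earlier work is the log-density framework. For Densest $k$-Subgraph,
Bhaskara, Charikar, Chlamt\'a\v c, Feige and Vijayaraghavan~\cite{BCCFV} obtained
the ratio $O(n^{1/4+\varepsilon})$ in time $n^{O(1/\varepsilon)}$, the ratio
$O(n^{1/4})$ in time $n^{O(\log n)}$, and the ratio $O(n^{1/4-\varepsilon})$ in
time $2^{n^{O(\varepsilon)}}$. For Minimum $k$-Union with $m$ sets,
Chlamt\'a\v c, Dinitz and Makarychev~\cite{CDM} obtained the ratio
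$O(m^{1/4+\varepsilon})$ in polynomial time for each fixed $\varepsilon$, together
with the matching conditional lower bound. We take several ideas from these
papers: guessing vertices of the optimum, tracking the size of a set and its
overlap with the optimum, testing sets for cheap subsets, and paying once for
vertices of high degree. Their steps use a fixed neighborhood for each terminal,
which a general network does not provide.

Our flow program is a polymatroidal network in the sense of Lawler and
Martel~\cite{LM}. Reading its dual through level sets follows Chekuri, Kannan,
Raja and Viswanath~\cite{CKRV}.

\section{Preliminaries}
\label{sec:prelim}

Let $G=(V,E)$ be a directed graph with root $s$ and costs
$c:V\to\mathbb Q_{\ge0}\cup\{+\infty\}$. A set $Z\subseteq V$ \emph{cuts off} a
vertex $u$ if every path from $u$ to $s$, endpoints included, meets $Z$. For
$S\subseteq T$, let $f(S)$ be the least cost of a set that cuts off all of $S$.

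\begin{definition}[Directed threshold minimum node cut]
Given $G$, $c$, $s$, a set $T\subseteq V\setminus\{s\}$ of $m$ terminals and a quota
$1\le k\le m$, find a cheapest set that cuts off at least $k$ terminals. Its cost
is $\OPT=\min\{f(K):K\subseteq T,\ |K|=k\}$. We call this problem directed \TMNC.
\end{definition}

The problem \TMNC{} of~\cite{Duan} is the case where all edges are bidirected and
$c=+\infty$ on $T\cup\{s\}$. Edge costs are modeled by subdividing edges, and
paths leaving the root by reversing all arcs.

We assume that $\OPT$ is finite and that $m\ge4$. We delete all vertices of cost
$0$ and count the terminals that are then cut off toward the quota. We replace
$+\infty$ by a number exceeding the approximation ratio times the total finite
cost. So all costs are positive and finite, and $\OPT>0$. Running times omit a
factor polynomial in the bit length of the costs.

A \emph{flow} $\phi$ is a nonnegative weighting of paths that end at $s$. Its total
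weight is $|\phi|$, and $\phi(v)$ is the weight of the paths containing $v$. For a
vector $w$ we write $w(S)=\sum_{u\in S}w(u)$, and $|w|$ for the sum of all
entries. For vertex lengths $\lambda\ge0$ put
$c\cdot\lambda=\sum_vc(v)\lambda(v)$. By the max-flow min-cut theorem,
\begin{equation}
\label{eq:frac}
\lambda(P)\ge1\text{ for all paths $P$ from $S$ to $s$}
\quad\Longrightarrow\quad f(S)\le c\cdot\lambda .
\end{equation}

Section~\ref{sec:main} reduces directed \TMNC{} to the following promise problem.
Until then, $k$ denotes the parameter of that problem. Let $C_0$ be a
sufficiently large absolute constant.

\begin{definition}[Gap problem]
The input consists of $G,c,s,T$, integers $L,M$, powers of four $k,h\ge1$, and a
rational $t$ with $0<t\le k$. Writing $d=k/t$ and $g=hd^4/M$, we require
\[
k\le|T|\le M,\qquad L\ge20\log_2(2M),\qquad g\ge L^{C_0}.
\]
It is promised that some $K\subseteq T$ with $|K|=k$ is cut off by a set $Z$ with
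$c(Z)\le t$. The task is to find a \emph{cheap} set, that is, a nonempty
$S\subseteq T$ with $f(S)\le100\min\{|S|,k\}$.
\end{definition}

We always have $M\le n^2$ and $L=O(\log n)$. If $M\le h$ we try all subsets of
$T$, which succeeds because $K$ is cheap. So assume $M>h$, and hence
$d^4\ge L^{C_0}$. Let $D$ be the least power of four with $D\ge M/k$. Then
\[
M\le kD<4M .
\]
The quota is \emph{large} if $k\ge16hD$ and \emph{small} otherwise. We write
$A\gtrsim B$ if $A\ge B/L^C$ for an absolute constant $C$ that does not depend on
$C_0$.

The sets $K$ and $Z$ appear only in the analysis, and all time bounds hold even
when the promise fails. For a path $P$ from $K$ to $s$, let $z(P)$ be its first
vertex in $Z$. The \emph{head} of $P$ is its part up to and including $z(P)$. We
use the following fact:
\begin{equation}
\label{eq:head}
\text{if $v$ lies on a head, then every path from $v$ to $s$ meets $Z$.}
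\end{equation}
Indeed, either $v\in Z$, or $v$ can be reached from $K$ without meeting $Z$.

\begin{lemma}[Routing]
\label{lem:route}
Let $w\in[0,1]^T$ with $|w|\le k$. In polynomial time one can find either a cheap
set, or a flow $\phi\le c$ in which each terminal $u$ sends $w(u)$.
\end{lemma}

\begin{proof}
Add a source with an arc of capacity $w(u)$ to each terminal $u$. If the maximum
flow is below $|w|$, let $S$ consist of the terminals whose arcs are not in a
minimum cut. Then $f(S)<w(S)\le\min\{|S|,k\}$.
\end{proof}

Our algorithms stop as soon as they find a cheap set, and all later lemmas
assume that this has not happened. To \emph{test} a nonempty set $U\subseteq T$ is
to apply Lemma~\ref{lem:route} with weight $\min\{1,k/|U|\}$ on each member of
$U$. All flow from $K$ meets $Z$, so every tested set satisfies
\begin{equation}
\label{eq:test}
|U\cap K|\le\max\{t,\ |U|/d\}.
\end{equation}
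It therefore suffices to test a set that violates~\eqref{eq:test}.

\begin{lemma}[Selection]
\label{lem:select}
Let $W\subseteq T$, let $R$ be a positive integer, and let $(\phi_u)_{u\in W}$ be
flows with $\phi_u\le c$ and $\sum_u\phi_u\le Rc$. In time $n^{O(h)}$ one can list
subsets of $W$ of size at most $hR$ with the following property. If
$K'\subseteq W$ and $\sum_{z\in Z}\phi_u(z)\ge a$ for all $u\in K'$, then some listed
set contains at least $\frac12\min\{1,ha/t\}|K'|$ members of $K'$.
\end{lemma}

\begin{proof}
For each vertex $v$ let $w_v(u)=\phi_u(v)/c(v)$. Then $w_v\in[0,1]^W$ and
$|w_v|\le R$. We round $w_v$ by systematic sampling. Place consecutive half-open
intervals of lengths $w_v(u)$ in $[0,R)$, choose $\alpha\in[0,1)$ uniformly, and
keep the terminals whose intervals meet $\alpha+\mathbb Z$. There are at most
$|W|+1$ outcomes, each of size at most $R$, and $u$ is kept with probability
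$w_v(u)$. List all unions of at most $h$ outcomes, over all vertices.

For $K''\subseteq K'$ we have $\sum_{z\in Z}c(z)w_z(K'')\ge a|K''|$. So some
outcome contains at least an $a/t$ fraction of $K''$. Choosing $h$ outcomes
greedily covers a fraction at least $1-e^{-ha/t}\ge\frac12\min\{1,ha/t\}$ of $K'$.
\end{proof}

\section{Large Quotas}
\label{sec:large}

In this section $k\ge16hD$. We first give every terminal a weighted neighborhood
such that terminals of $K$ have many neighbors in $K$. We then use these
neighborhoods to filter a set.

\subsection{A Collision Matrix}

For a matrix $\Gamma$, let $\Gamma(A,B)$ be the sum of its entries in $A\times B$.

\begin{lemma}[Collision matrix]
\label{lem:collision}
Let $W\subseteq T$ and $|W|\le Xk$, where $X$ is a positive integer. In polynomial
time one can compute $\Gamma_W\in[0,1]^{W\times W}$ with row and column sums at most
$X$ and the following property. For every $K'\subseteq K\cap W$, at least half of
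the terminals $u\in K'$ satisfy
\[
\Gamma_W(u,K')\ge\frac{|K'|}{256Lt}.
\]
\end{lemma}

\begin{proof}
Split $W$ into at most $X$ groups of size at most $k$ and route each group by
Lemma~\ref{lem:route}. Each terminal now owns paths of total weight $1$. Write
$\mu(P)$ for the weight of a path $P$. The paths through a vertex $v$ weigh at
most $Xc(v)$, and those with a given owner weigh at most $c(v)$.

We work in rounds. A round has a set $A$ of active terminals, initially $W$, and
considers only their paths. Each $u\in A$ holds a \emph{claim} $\nu_u(Q)$,
initially $0$, on each path $Q$. Process the paths $P$ one at a time, and let $u$
be the owner of $P$. Walk along $P$ from $u$. At each vertex, for each path $Q$
through it in turn, raise $\nu_u(Q)$ as far as the following constraints allow:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\nu_u(Q)\le\mu(Q)$;
\item $\sum_{u'}\nu_{u'}(Q)\le4X\mu(Q)$;
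\item the total increase made while processing $P$ is at most $X\mu(P)$.
\end{enumerate}
Call $Q$ \emph{full} if (ii) is tight at the end of the round. All claims sum to
at most $X|A|$, so full paths weigh at most $|A|/4$. A terminal \emph{settles} if
its full paths weigh at most $1/2$. The others, at most $|A|/2$ of them, are
active in the next round. So there are at most $L$ rounds.

For $u,u'$ that settle in the same round, use the claims of that round to define
\[
\Gamma_1(u,u')=\sum_{Q\text{ owned by }u'}\nu_u(Q),
\qquad
\Gamma_2(u,u')=\frac1X\sum_Q\frac{\nu_u(Q)\nu_{u'}(Q)}{\mu(Q)} .
\]
All other entries are $0$. Both matrices have entries at most $1$ and row and
column sums at most $4X$. Put $\Gamma_W=(\Gamma_1+\Gamma_2)/8$.

Let $S\subseteq K$ consist of terminals that settle in one round. Call a path $P$
owned by $S$ \emph{early} if (iii) is tight once $z(P)$ has been processed, and
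\emph{late} otherwise.

Suppose that early paths weigh at least $|S|/4$. They make claims of total at
least $X|S|/4$, all on paths that meet a head. By~\eqref{eq:head} those paths
meet $Z$, so they weigh at most $Xt$. The Cauchy--Schwarz inequality gives
\[
\Gamma_2(S,S)\ge\frac1X\cdot\frac{(X|S|/4)^2}{Xt}=\frac{|S|^2}{16t}.
\]

Otherwise the late paths that are not full weigh at least $|S|/4$. Let $a_u(z)$
be the weight of such paths $P$ with owner $u$ and $z(P)=z$, and let
$a(z)=\sum_{u\in S}a_u(z)$. If $a_u(z)>0$, then $\nu_u(Q)=\mu(Q)$ for every path $Q$
through $z$ that is not full. Since $a_u(z)\le c(z)$,
\[
\Gamma_1(S,S)\ge\sum_{u\in S}\ \sum_{z:\,a_u(z)>0}a(z)
\ge\sum_{z\in Z}\frac{a(z)^2}{c(z)}\ge\frac{|S|^2}{16t}.
\]

Summing over the rounds gives $\Gamma_W(S,S)\ge|S|^2/(128Lt)$ for every
$S\subseteq K\cap W$. Apply this to the set $S$ of terminals in $K'$ that violate
the stated inequality. It follows that $|S|\le|K'|/2$.
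\end{proof}

\subsection{Filtering a Set}

\begin{lemma}[Filtering]
\label{lem:filter}
Let $W\subseteq W'\subseteq T$ with $|W|\le Xk$ and $|W'|\le X'k$, where $X,X'\le D$
are positive integers. Let $\Gamma=\Gamma_{W'}$. In time $n^{O(h)}$ one can list
subsets of $W$ of size at most $hXX'$ with the following property. If
$K'\subseteq W$ and $\Gamma(u,K\cap W')\ge a$ for all $u\in K'$, then some listed set
contains at least $\frac12\min\{1,ha/(Lt)\}|K'|$ members of $K'$.
\end{lemma}

\begin{proof}
Let $R=XX'$ and assign each $u\in W$ independently and uniformly to one of $R$
batches. For each batch $B$ consider the sums
\[
\sum_{u\in B}\Gamma(u,u')\quad(u'\in W'),
\qquad\qquad
\sum_{u\in B}\Gamma(u,W')/k .
\]
Each has mean at most $1$, and its terms $\beta$ lie in $[0,1]$ because
$X'\le D\le k$. The product of the numbers $1+\beta$ over the terms of a sum has
expectation at most $e$, and it is at least $2$ raised to that sum. There are at
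most $4M(M+1)$ sums. The method of conditional expectations~\cite{Raghavan},
applied to the total of these products, finds an assignment in which every sum
is at most $L$.

For each batch $B$, route the vector $\frac1L\sum_{u\in B}\Gamma(u,\cdot)$ by
Lemma~\ref{lem:route}. Split the result proportionally into flows $\phi_u$,
$u\in B$, where $\phi_u$ routes $\Gamma(u,\cdot)/L$. Then $\phi_u\le c$ and
$\sum_{u\in W}\phi_u\le Rc$. For $u\in K'$, at least $a/L$ units of $\phi_u$ start in
$K$ and therefore meet $Z$. Now apply Lemma~\ref{lem:select}.
\end{proof}

\subsection{The Doubling Algorithm}

\begin{theorem}[Large quotas]
\label{thm:large}
Let $\eta=hD/k\le1/16$. The gap problem can be solved in time $n^{O(hq)}$, where
$q=\log_2\bigl(2+\log M/\log(1/\eta)\bigr)$.
\end{theorem}

\begin{proof}
Compute $\Gamma_T$ with $X=D$, and let
$K_0=\{u\in K:\Gamma_T(u,K)\ge k/(256Lt)\}$. Then $|K_0|\ge k/2$. For $p\ge1$ put
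\[
x_p=kD\eta^{p-1},\qquad y_p=\frac k2\,\eta^{(p-1)/2},\qquad
\Lambda=\frac{d^2\sqrt h}{2\sqrt{kD}}\ge\frac{\sqrt g}4\ge1024L^2 .
\]
A set $W$ has \emph{level} $p$ if $|W|\le x_p$ and $|W\cap K_0|\ge y_p$. The set $T$
has level $1$.

Let $p^\star$ be the least $p\ge1$ with $y_p/x_p>1/d$. Then
$p^\star=O(1+\log M/\log(1/\eta))$. The quantity $y_p^2/x_p$ equals $k/(4D)$ for
every $p$. For $p<p^\star$ we therefore have $y_p\ge dk/(4D)$, and so
\[
y_{p+1}\ge\frac{\sqrt\eta\,dk}{4D}=\frac{\Lambda t}2>t,
\qquad x_p\ge dy_p>k .
\]
Also $y_1>t$. Hence a set of level $p^\star$ violates~\eqref{eq:test}. For
$p<p^\star$ the number $x_p/k$ is a power of four between $1$ and $D$.

Suppose that $W$ has level $p<p^\star$. Let $(W',p')$ be either $(T,1)$ or $(W,p)$.
In both cases at least $y_p/2$ terminals $u\in W\cap K_0$ satisfy
$\Gamma_{W'}(u,K\cap W')\ge y_{p'}/(256Lt)$. This follows from the definition of
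$K_0$ in the first case and from Lemma~\ref{lem:collision} in the second. Apply
Lemma~\ref{lem:filter}. The listed sets have size at most
$hx_px_{p'}/k^2=x_{p+p'}$. Since $hy_{p'}/t^2=\Lambda\eta^{p'/2}$, one of them
contains at least
\[
\frac{y_p}4\min\Bigl\{1,\frac{\Lambda\eta^{p'/2}}{256L^2}\Bigr\}
\ge y_p\,\eta^{p'/2}=y_{p+p'}
\]
members of $K_0$. So it has level $p+p'$.

We can thus pass from level $p$ to level $p+1$ or to level $2p$ by branching
$n^{O(h)}$ ways. Following the binary expansion of $p^\star$ reaches level
$p^\star$ in at most $2\log_2p^\star$ steps. Testing all the resulting sets
produces a cheap set.
\end{proof}

\section{Small Quotas}
\label{sec:small}

In this section $k<16hD$, so $k<8\sqrt{hM}$. We choose a base set $W$ and then
grow subsets of $W$.

\subsection{A Family of Flow Programs}

For a power of four $\rho\ge1$, define the nonincreasing rational sequence
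\[
e_i=\min\Bigl\{20,\ \frac{\sqrt{D/\rho}}{\lceil\sqrt i\,\rceil}\Bigr\}
\quad(1\le i\le D\rho),\qquad e_i=0\quad(i>D\rho),
\]
and put $\Phi_\rho(j)=e_1+\dots+e_j$. Then $e_{D\rho}=1/\rho$ and
\begin{equation}
\label{eq:Phi}
\Phi_\rho(j)\le\min\bigl\{20j,\ 2\sqrt{Dj/\rho},\ 2D\bigr\}.
\end{equation}
The program $\LP_\rho$ has a flow $\phi_u$ from each terminal $u$ and variables
$\xi_u(v)\ge0$. It maximizes $\sum_u|\phi_u|$ subject to
\[
|\phi_u|\le1,\qquad \phi_u(v)\le c(v)\xi_u(v),\qquad
\sum_{u\in B}\xi_u(v)\le\Phi_\rho(|B|)\quad(B\subseteq T,\ v\in V).
\]
It has a formulation of polynomial size, since the last constraints only bound
the sum of the $j$ largest entries of the vector $\xi(v)$ for each $j$. Fix an
optimal solution for each $\rho$, and let $T_\rho=\{u:|\phi_u|=1\}$.

Routing $T$ in at most $D$ groups of size at most $k$ gives a feasible solution of
$\LP_1$, because $\Phi_1(j)\ge\min\{j,D\}$. Hence $T_1=T$. If $u\in K\cap T_\rho$,
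then $1\le\sum_{z\in Z}c(z)\xi_u(z)\le t\sqrt{D/\rho}$, so $\rho\le4M^2$. Every
$u\in K$ therefore lies in $T_\rho\setminus T_{4\rho}$ for one of at most $L$ values
of $\rho$.

\subsection{The Primal Solution Gives a Base Set}

Let $b$ be a power of two with $1\le b\le M$. For a vertex $v$, rank the terminals
by decreasing value of $\xi_u(v)$ in $\LP_\rho$. The terminals with rank in $[b,2b)$
that are not in $T_{4\rho}$ form a \emph{$(\rho,b)$-block}. A
\emph{$\rho$-candidate} is a union of at most $h$ such blocks with a common $b$.

\begin{lemma}[Base set]
\label{lem:base}
For some $\rho\le4M^2$, some $\rho$-candidate $W$ satisfies one of the following,
where $y=|W\cap K|$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $y\ge2t$, \ $y/|W|\gtrsim d/D$, \ $y^2/|W|\gtrsim h\rho d^2/D$, \ and
$t\gtrsim h$.
\item $h>1$, \ $y\ge k/(2L^2)$, \ and $|W|\le16L^2M/d$.
\end{enumerate}
\end{lemma}

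\begin{proof}
Choose $\rho$ such that $K_\rho=K\cap T_\rho\setminus T_{4\rho}$ has at least $k/L$
members. Let $K'\subseteq K_\rho$ with $|K'|\ge k/(2L)$. Since
$\sum_{z\in Z}c(z)\sum_{u\in K'}\xi_u(z)\ge|K'|$, some $z$ has
$\sum_{u\in K'}\xi_u(z)\ge d/(2L)$. Some range of ranks $[b,2b)$ contributes at least
$d/(2L^2)$ to this sum, and its entries are at most $\Phi_\rho(b)/b$. The
corresponding block has size at most $b$ and contains at least
\[
N_b=\frac{db}{2L^2\Phi_\rho(b)}
\]
members of $K'$. Starting from $K'=K_\rho$, repeatedly choose such a block and
remove its members from $K'$. Stop when some value $b$ has been used $h$ times or
when $|K'|<k/(2L)$.

If some $b$ was used $h$ times, let $W$ be the union of those blocks. Then
$|W|\le hb$ and $y\ge hN_b$. The three bounds in~\eqref{eq:Phi} give, in order,
$y\gtrsim hd$, $y^2/|W|\gtrsim h\rho d^2/D$ and $y/|W|\gtrsim d/D$. From
$k\ge y\gtrsim hd$ we get $t\gtrsim h$. Finally
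$y/t\gtrsim hd^2/k\ge\sqrt g/8$, so $y\ge2t$. This is (a).

Otherwise $h>1$, and the blocks with some value $b$ removed at least $k/(2L^2)$
terminals. There are at most $k/N_b$ of these blocks, so their union has size at
most $bk/N_b\le4L^2Dk/d\le16L^2M/d$. This is (b).
\end{proof}

\subsection{The Dual Solution Gives Gates}

Fix $\rho$ and a set $W\subseteq T\setminus T_{4\rho}$ with $X=|W|/k\ge1$. From now on
$\xi$ and $e_i$ refer to $\LP_{4\rho}$. Let $\ell_u(v)\ge0$ be optimal dual
multipliers of its constraints $\phi_u(v)\le c(v)\xi_u(v)$.

A \emph{gate} is a pair $\gamma=(v,\alpha)$ with $\alpha\ge0$ for which
$B(\gamma)=\{u:\ell_u(v)>\alpha\}$ is nonempty. We write $\gamma\ni u$ for
$u\in B(\gamma)$, and evaluate functions of vertices at $\gamma$ through $v$.
Integrals over gates sum over $v$ and use Lebesgue measure in $\alpha$. A set of
gates has \emph{cost} $\int c$. Its \emph{length on a path} is the measure of its
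gates at vertices of the path. Thus $\ell_u(P)$ is the length on $P$ of the gates
containing $u$.

Put $j(\gamma)=|B(\gamma)|$ and $j_W(\gamma)=|B(\gamma)\cap W|$. A gate is
\emph{global} if $j>4D\rho$ and \emph{local} otherwise. A local gate is
\emph{private} if $e_j=20$ and \emph{shared} otherwise. A shared gate is
\emph{narrow} if $1\le j_W\le X\rho$. The \emph{width} $\theta(\gamma)$ of a narrow
gate is the least power of four that is at least $j_W$. There are at most $L$
widths, all less than $4X\rho$.

\begin{lemma}[Gates]
\label{lem:gates}
The following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every path $P$ from a terminal $u\in W$ to $s$ has $\ell_u(P)\ge1$.
\item The global gates cost at most $k$.
\item For each $u$, the local gates containing $u$ cost at most $4\rho$, and the
private ones cost at most $1/20$.
\item $\Omega:=\int_{\mathrm{narrow}}c\sqrt\theta\le8k\sqrt{X\rho}$.
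\end{enumerate}
\end{lemma}

\begin{proof}
By Lagrangian duality, $\phi_u$ maximizes $|\phi_u|-\sum_v\ell_u(v)\phi_u(v)$ among
flows from $u$ of value at most $1$. For $u\in W$ we have $|\phi_u|<1$, which gives
(a). For every $u$ the maximum is nonnegative, so complementary slackness gives
\begin{equation}
\label{eq:share}
\int_{\gamma\ni u}c\,\xi_u=\sum_v\ell_u(v)\phi_u(v)\le1 .
\end{equation}
Likewise, $\xi(v)$ maximizes
$\sum_u\ell_u(v)\xi_u(v)=\int_0^\infty\sum_{u\in B(v,\alpha)}\xi_u(v)\,d\alpha$ subject
to the constraints on subsets. Assigning $e_1,e_2,\dots$ in order of decreasing
$\ell_u(v)$ is feasible and makes every set $B(v,\alpha)$ tight. So every gate has
$\sum_{u\in B(\gamma)}\xi_u=\Phi_{4\rho}(j)$. Subtracting the constraint for
$B(\gamma)\setminus\{u\}$ shows that $\xi_u\ge e_j$ whenever $\gamma\ni u$.

Summing~\eqref{eq:share} over $T$ gives $\int c\,\Phi_{4\rho}(j)\le M$. Global gates
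have $\Phi_{4\rho}(j)\ge D$, which proves (b). Local gates have $e_j\ge1/(4\rho)$ and
private gates have $e_j=20$, so~\eqref{eq:share} proves (c).

Shared gates have $e_j\ge\frac14\sqrt{D/(\rho j)}$. Hence the integral of
$c/\sqrt j$ over the shared gates containing $u$ is at most $4\sqrt{\rho/D}$. Sum
this once over $T$ and once over $W$, and apply the Cauchy--Schwarz inequality on
the shared gates:
\[
\int c\sqrt{j_W}\le\Bigl(\int c\sqrt j\Bigr)^{1/2}
\Bigl(\int\frac{c\,j_W}{\sqrt j}\Bigr)^{1/2}
\le4\sqrt{M|W|\rho/D}\le4k\sqrt{X\rho}.
\]
Since $\theta\le4j_W$, this proves (d).
\end{proof}

We next define lengths that we can afford to pay for once. Let $\lambda_0(v)$ be
the measure of the global gates at $v$. Let $\lambda_1(v)$ be the integral of
$j_W/(X\rho)$ over the local gates at $v$. By Lemma~\ref{lem:gates},
$c\cdot\lambda_0\le k$ and $c\cdot\lambda_1\le4k$.

Let $\omega(v)$ be $k/\Omega$ times the integral of $c\sqrt\theta$ over the narrow
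gates at $v$, with $\omega=0$ if $\Omega=0$. Add a source with an arc of capacity
$\omega(v)$ to each vertex $v$, and compute a minimum cut between it and $s$. Let
$F$ be the set of vertices in this cut, so that $c(F)\le|\omega|\le k$. Put
\[
\lambda=\lambda_0+\lambda_1+\mathbf 1_F,\qquad\text{so that}\qquad
c\cdot\lambda\le6k .
\]
A path $P$ to $s$ is \emph{short} if $\lambda(P)\le1/10$.

\begin{lemma}[Gates on heads]
\label{lem:heads}
Let $H_\theta$ be the set of narrow gates of width $\theta$ that lie on the head of
some short path from $K$. Then $H_\theta$ costs at most $8t\sqrt{X\rho/\theta}$.
\end{lemma}

\begin{proof}
A vertex $v$ on such a head reaches $s$ without meeting $F$. Its source arc is
therefore in the minimum cut, and a maximum flow saturates it.
By~\eqref{eq:head}, all flow on that arc goes on to meet $Z$. So these vertices
have total $\omega$-value at most $t$. Hence
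$\sqrt\theta\int_{H_\theta}c\le t\Omega/k$, and Lemma~\ref{lem:gates}(d) finishes the
proof.
\end{proof}

\begin{lemma}[Short routing]
\label{lem:short}
Given a nonempty $U\subseteq W$, one can find one of the following in polynomial
time.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item A \emph{short routing}: unit flows $\psi_u$ from the terminals $u\in U$, on
short paths, with $\psi_u\le c$ and $\sum_u\psi_u\le Lc$.
\item A \emph{blocked set}: a nonempty $S\subseteq U$ with lengths $\lambda'\ge0$ such
that $c\cdot\lambda'\le2|S|$ and $10\lambda(P)+\lambda'(P)\ge1$ for all paths $P$ from
$S$ to $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Maximize $\sum_P\psi(P)(1-10\lambda(P))$ over flows $\psi\le c$ in which each $u\in U$
sends at most $1$. This is a minimum-cost flow problem, and an optimum uses only
short paths. Let $S$ be the set of terminals that send less than $1$. An optimal
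dual solution consists of $\lambda'\ge0$ and $\pi\ge0$ with
$\pi_u+\lambda'(P)+10\lambda(P)\ge1$ for each path $P$ from $u$. It has
$c\cdot\lambda'\le|U|$, and $\pi_u=0$ for $u\in S$. If $|S|\ge|U|/2$, then $S$ is
blocked. Otherwise keep the flows of $U\setminus S$ and, if $S$ is nonempty,
repeat on $S$. There are at most $L$ repetitions.
\end{proof}

\subsection{The Growth Step}

Let $U$ have a short routing. We define at most $L+1$ vectors in $[0,1]^W$, called
the \emph{expansions} of $U$. The first is
\[
w^0(u')=\min\Bigl\{1,\ \int_{\text{local }\gamma\ni u'}\ \sum_{u\in U}\psi_u\Bigr\}.
\]
All paths are short, so
$|w^0|\le X\rho\sum_{u,v}\psi_u(v)\lambda_1(v)\le X\rho|U|$.

There is one further expansion for each width $\theta$. Put $\zeta=1/(10L)$. On each
path of $\psi_u$, order the narrow gates of width $\theta$ that contain $u$ by their
position on the path and then by $\alpha$. The path \emph{marks} an initial segment
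of these gates of measure $\zeta$, or all of them if their measure is smaller. Let
$a_u(\gamma)$ be the weight of the paths of $\psi_u$ that mark $\gamma$. Then
$a_u\le c$, $\int a_u\le\zeta$, and $a_u(\gamma)=0$ unless $\gamma\ni u$. Define
\[
w^\theta(u')=\min\Bigl\{1,\ \frac1\zeta\int_{\gamma\ni u'}\ \sum_{u\in U}a_u\Bigr\}.
\]
A marked gate contains at most $\theta$ terminals of $W$, so
$|w^\theta|\le\theta|U|$.

\begin{lemma}[Growth]
\label{lem:growth}
Let $U_1,\dots,U_q\subseteq W$ have short routings. Let $K_i\subseteq U_i\cap K$ be
disjoint and nonempty, with union $K''$. Then there are an index $i$, an
expansion $w$ of $U_i$ and a number $\theta\in[1,4X\rho]$ such that
\[
|w|\le\theta|U_i|,\qquad
w(K'')\gtrsim|K_i|\cdot\frac{|K''|}t\sqrt{\frac\theta{X\rho}} .
\]
\end{lemma}

\begin{proof}
Give each $u\in K_i$ its flow $\psi_u$ from the routing of $U_i$. Since
$\sum_i|K_i|=|K''|$, it suffices to find $\theta$ and expansions $w_i$ of the sets
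$U_i$ with $|w_i|\le\theta|U_i|$ and
\begin{equation}
\label{eq:goal}
\sum_iw_i(K'')\gtrsim\frac{|K''|^2}t\sqrt{\frac\theta{X\rho}} .
\end{equation}

Ignore the paths of $\psi_u$ on which the private gates containing $u$ have length
above $1/10$. By $\psi_u\le c$ and Lemma~\ref{lem:gates}(c), they weigh at most
$1/2$. A remaining path is \emph{open} if the narrow gates containing $u$ have
length below $1/10$ on its head, and \emph{closed} otherwise. Over all $u\in K''$,
one of the two kinds has weight at least $|K''|/4$.

\paragraph{Open paths weigh at least $|K''|/4$.}
On a short path, the global gates and the local gates with $j_W>X\rho$ have total
length at most $1/10$. So the head of an open path $P'$ from $u'$ has
$\ell_{u'}$-length at most $3/10$. Let $P$ be any short path through $z(P')$. The
head of $P'$ followed by the rest of $P$ leads from $u'$ to $s$. By
Lemma~\ref{lem:gates}(a), $\ell_{u'}(P)\ge7/10$. Hence the local gates containing
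$u'$ have length at least $1/2$ on $P$.

Let $o_u(z)$ be the weight of the open paths $P$ of $u$ with $z(P)=z$. Put
$o^i=\sum_{u\in K_i}o_u$ and $o=\sum_io^i$. Then $o_u\le c$, $o^i\le Lc$ and
$\sum_zo_u(z)\le1$. For $u'\in K''$, the first expansion of $U_i$ therefore
satisfies
\[
w^0_i(u')\ge\min\Bigl\{1,\ \frac12\sum_{z:\,o_{u'}(z)>0}o^i(z)\Bigr\}
\ge\frac1{2L}\sum_{z\in Z}\frac{o^i(z)\,o_{u'}(z)}{c(z)} .
\]
Sum over $i$ and $u'$ and apply the Cauchy--Schwarz inequality:
\[
\sum_iw^0_i(K'')\ge\frac1{2L}\sum_{z\in Z}\frac{o(z)^2}{c(z)}
\ge\frac{|K''|^2}{32Lt}.
\]
This is~\eqref{eq:goal} with $\theta=X\rho$.

\paragraph{Closed paths weigh at least $|K''|/4$.}
For each closed path there is a width for which it marks measure $\zeta$, all on
its head. One width $\theta$ serves paths of weight at least $|K''|/(4L)$. For this
width put $a^i=\sum_{u\in K_i}a_u$ and $a=\sum_ia^i$. Then
$\int_{H_\theta}a\ge\zeta|K''|/(4L)$. From $a_{u'}\le c$, $a^i\le Lc$ and
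$\int a_{u'}\le\zeta$ we obtain
\[
w^\theta_i(u')\ge\min\Bigl\{1,\ \frac1\zeta\int_{\gamma\ni u'}a^i\Bigr\}
\ge\frac1{\zeta L}\int\frac{a^i\,a_{u'}}c .
\]
Sum over $i$ and $u'$, and use the Cauchy--Schwarz inequality and
Lemma~\ref{lem:heads}:
\[
\sum_iw^\theta_i(K'')\ge\frac1{\zeta L}\int_{H_\theta}\frac{a^2}c
\ge\frac1{\zeta L}\cdot\frac{\bigl(\zeta|K''|/(4L)\bigr)^2}{8t\sqrt{X\rho/\theta}} .
\]
This is~\eqref{eq:goal}.
\end{proof}

\subsection{The Growing Algorithm}

Let $J$ be the least integer with $L^J>M$. Then $J+1\le L$. The \emph{layers} of a
vector $w$ are the sets $\{u:2^{-i-1}<w(u)\le2^{-i}\}$ for $0\le i<L$. Put
$M'=\lfloor16L^2M/d\rfloor$, and let $k'$ be the largest power of four that is at
most $\lceil k/(2L^2)\rceil$. Empty sets are ignored below.

\begin{algorithm}[H]
\caption{The gap problem for small quotas}
\label{alg:small}
\begin{algorithmic}[1]
\State Route $T$ in at most $D$ groups, and solve $\LP_\rho$ for all powers of four $\rho\le16M^2$.
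\For{each power of four $\rho\le4M^2$ and each $\rho$-candidate $W$}
\State If $h>1$ and $k'\le|W|\le M'$, run the gap algorithm with $(W,M',k')$ in place of $(T,M,k)$.\label{line:rec}
\State Test $W$. If $|W|<k$, go to the next candidate.
\State Compute $\lambda$, and set $S^\star=\emptyset$.
\State Route $W\setminus S^\star$ in at most $\lceil X\rceil$ groups. Let $\cL_0$ be the list from Lemma~\ref{lem:select}.\label{line:start}
\For{$j=0,\dots,J-1$ and each $U\in\cL_j$}
\State Test $U$. If $|U|\le k$, apply Lemma~\ref{lem:short} to $U$.
\If{it returns a short routing}
\State Add to $\cL_{j+1}$ all layers of all expansions of $U$, with $S^\star$ removed.
\ElsIf{it returns a blocked set $S$}
\State Add $S$ to $S^\star$. If $|S^\star|\ge k$, \Return $S^\star$.
\State Clear the lists and go to line~\ref{line:start}.
\EndIf
\EndFor
\State Test $S^\star$.
\EndFor
\end{algorithmic}
\end{algorithm}

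\begin{theorem}[Small quotas]
\label{thm:small}
If $k<16hD$, the gap problem can be solved in time $n^{O(h\log M)}$, and in
polynomial time when $h=1$.
\end{theorem}

\begin{proof}
We use induction on $M$. Since $k'\ge k/(8L^2)$ and $d^4\ge L^{C_0}$, we have
$t\le k'$, $h(k'/t)^4/M'\ge g$ and $M'\le M/2$. So line~\ref{line:rec} has valid
parameters, and it is handled by exhaustive search, by
Theorem~\ref{thm:large} or by induction. A set that is cheap for $k'$ is cheap for
$k$.

The blocked sets are disjoint and have size at most $k$. Adding their lengths
$\lambda'$ to a single copy of $10\lambda$ and using~\eqref{eq:frac} gives
$f(S^\star)\le60k+2|S^\star|$. A returned set has $k\le|S^\star|<2k$, so it is cheap.

There are $n^{O(h)}$ candidates and at most $k$ restarts for each. A listed set
has at most $L(L+1)\le L^3$ successors, and $L^{3J}\le(LM)^3$. So the work outside
line~\ref{line:rec} is $n^{O(h)}$. The recursion has depth at most $\log_2M$ and is
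absent when $h=1$. This proves the time bounds.

Suppose that no cheap set is found. Take $\rho$ and $W$ from
Lemma~\ref{lem:base}. In case (b) the recursive call satisfies its promise and
succeeds, so case (a) holds. Since $|W\cap K|\ge2t$, inequality~\eqref{eq:test}
gives $|W|\ge k$. Consider the last pass for $W$, in which no blocked set appears.
By~\eqref{eq:test}, $|S^\star\cap K|\le t$. So $K^\star=K\cap W\setminus S^\star$
contains at least half of $K\cap W$. Put $\kappa=|K^\star|/L$ and $Y=\kappa/t$.
Lemma~\ref{lem:base}(a) gives
\begin{equation}
\label{eq:XY}
\frac YX\gtrsim\frac{d^2}D,\qquad\frac{Y^2}X\gtrsim\rho g .
\end{equation}

We claim that for $0\le j\le J$ and every $K'\subseteq K^\star$ with
$|K'|\ge(j+1)\kappa$, some $U\in\cL_j$ satisfies
\begin{equation}
\label{eq:inv}
\frac{|U\cap K'|^2}{|U|}\ge L^jh\rho,\qquad\frac{|U\cap K'|}{|U|}>\frac1d .
\end{equation}
For $j=J$ and $K'=K^\star$ this is a contradiction, since the first ratio is at
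most $M<L^J$.

For $j=0$, Lemma~\ref{lem:select} and $t\gtrsim h$ give a set $U$ with $|U|\le2hX$
and $|U\cap K'|\gtrsim hY$. By~\eqref{eq:XY}, the first ratio is $\gtrsim gh\rho$.
The second is $\gtrsim d^2/D\gtrsim d^3t/M\gtrsim g/d$. As $g\ge L^{C_0}$, both
inequalities hold.

Now assume the claim for some $j<J$, and let $|K'|\ge(j+2)\kappa$. While at least
$(j+1)\kappa$ terminals of $K'$ remain, apply the claim to them. Call the resulting
set $U_i$, let $K_i$ consist of the remaining terminals in $U_i$, and remove $K_i$.
The sets $K_i$ are disjoint, and their union has at least $\kappa$ members. Since
$|K_i|>|U_i|/d$, inequality~\eqref{eq:test} gives $|K_i|\le t$ and $|U_i|<k$. So
each $U_i$ received a short routing, and~\eqref{eq:inv} gives
$|K_i|/|U_i|\ge h\rho/t$.

Take $i$, $w$ and $\theta$ from Lemma~\ref{lem:growth}. By~\eqref{eq:XY} and
$\theta\le4X\rho$,
\[
\frac{w(K')^2}{|w|}\gtrsim\frac{|K_i|^2}{|U_i|}\cdot\frac{Y^2}{X\rho}
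\gtrsim gL^jh\rho,
\qquad
\frac{w(K')}{|w|}\gtrsim\frac{|K_i|}{|U_i|}\cdot\frac Y{X\rho}
\gtrsim\frac{hd^2}{tD}\gtrsim\frac gd .
\]
In particular $w(K')\ge w(K')^2/|w|\ge1$. The entries outside all layers sum to at
most $1/2$. Hence some layer, with index $i'$, gives a set $U\in\cL_{j+1}$ with
\[
|U\cap K'|\ge\frac{2^{i'}w(K')}{2L},\qquad|U|\le2^{i'+1}|w| .
\]
Passing from $w$ to $U$ thus loses a factor of at most $8L^2$ in each ratio. The
hidden exponents do not depend on $j$, and $g\ge L^{C_0}$. So $U$
satisfies~\eqref{eq:inv} for $j+1$.
\end{proof}

\section{The Approximation Algorithms}
\label{sec:main}

We return to the original instance, with $m$ terminals and quota $k$.

\begin{theorem}[Directed \TMNC{} approximation]
\label{thm:main}
Directed \TMNC{} has deterministic algorithms that cut off at least $k$ terminals
and have the following guarantees.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
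\item For every integer $1\le h\le m$, ratio $\tO((m/h)^{1/4})$ in time
$n^{O(h\log m)}$. Consequently, for every $r\ge1$, ratio $r$ in time
$n^{(1+m/r^4)\polylog m}$.
\item For every $\varepsilon\in(0,1]$, ratio $\tO(m^{1/4+\varepsilon})$ in time
$n^{O(\log(2/\varepsilon))}$. In particular, ratio $\tO(m^{1/4})$ in time
$n^{O(\log\log m)}$.
\item Ratio $\tO(\max\{m^{1/4},\sqrt k\})$ in polynomial time.
\end{enumerate}
All hidden constants are absolute.
\end{theorem}

\begin{proof}
We try all powers of two $\tau$ between the least vertex cost and twice the total
cost, and return the cheapest feasible solution found. Consider a value with
$\OPT\le\tau\le2\OPT$.

The algorithm selects terminals in rounds. Suppose that $k_0\ge1$ more are needed,
and let $k_1$ be the largest power of four that is at most $k_0$. An optimal
solution cuts off at least $k_1$ unselected terminals. Choose $h$ and
$M\in[m,m^2]$ as described below, and put
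\[
L=\lceil20\log_2(2m^2)\rceil,\qquad d=\bigl\lceil(L^{C_0}M/h)^{1/4}\bigr\rceil .
\]
Multiply all costs by $k_1/(d\tau)$. The unselected terminals now form a gap
instance with quota $k_1$ and $t=k_1/d$, and its promise holds. By
Theorems~\ref{thm:large} and~\ref{thm:small} we find a cheap set $S$. In the
original costs,
\[
f(S)\le400\,d\tau\cdot\frac{\min\{|S|,k_0\}}{k_0}.
\]
Select $S$, and add a minimum cut for $S$ to the solution. Over all rounds the
fractions on the right sum to at most $1+\frac12+\dots+\frac1k$. The union of the
cuts therefore meets the quota and costs $O(d\log m)\OPT$, for the largest $d$
used.

For (a), round $h$ up to a power of four and take $M=m$. Given $r$, choose
$h=\lceil(m/r^4)\log_2^Cm\rceil$ for a large constant $C$. If this exceeds $m$, solve
the instance exactly by trying all sets of $k$ terminals.

For (c), take $h=1$ and $M=\max\{m,k_1^2\}$. Then $D\ge k_1$, so the quota is small
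and Theorem~\ref{thm:small} runs in polynomial time.

For (b), take $h=1$. If $k_1^2<64m^{1+4\varepsilon}$, proceed as in (c), where now
$M^{1/4}=O(m^{1/4+\varepsilon})$. Otherwise take $M=m$. Then
$\eta=D/k_1\le m^{-4\varepsilon}/16$, and Theorem~\ref{thm:large} runs in time
$n^{O(\log(2/\varepsilon))}$. The last claim in (b) is the case
$\varepsilon=1/\log_2m$.
\end{proof}

In Minimum $k$-Union one chooses $k$ of $m$ given sets so as to minimize the size
of their union. Chlamt\'a\v c, Dinitz and Makarychev showed that their Hypergraph
Dense versus Random conjecture~\cite[Conjecture~1.5]{CDM} excludes a
polynomial-time $O(m^{1/4-\varepsilon})$-approximation for this problem, for every
fixed $\varepsilon>0$.

\begin{corollary}[The approximation exponent]
Assume the Hypergraph Dense versus Random conjecture. Then the infimum of the
exponents $\beta$ for which \TMNC{} has a polynomial-time $O(m^\beta)$-approximation
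is $1/4$. This holds both for undirected graphs with unit costs on deletable
vertices and for directed graphs with arbitrary costs.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}(b). For the lower bound, create an
undeletable terminal for each set and a vertex of cost $1$ for each element. Join
each element to the undeletable root and to the sets that contain it. A terminal
is cut off exactly when all its elements are deleted, so the two problems have
the same solutions and costs.
\end{proof}

\section{Conclusion}

Under the Hypergraph Dense versus Random conjecture, threshold cuts in arbitrary
directed or node-weighted networks have the same polynomial-time approximation
exponent as Minimum $k$-Union. Unconditionally, the ratio $\tO(m^{1/4})$ can be
reached in time $n^{O(\log\log m)}$, and in polynomial time when $k\le\sqrt m$. Any
ratio $r\ge1$ can be reached in time $n^{(1+m/r^4)\polylog m}$.

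Two questions remain. The first is whether $\tO(m^{1/4})$ is possible in
polynomial time for every quota. Our method needs superpolynomial time only when
the remaining quota is slightly above $\sqrt m$. The second is whether the term
$m/r^4$ in the tradeoff is best possible.

\begin{thebibliography}{99}

\bibitem{BCCFV}
A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v c, U.~Feige, and A.~Vijayaraghavan.
Detecting high log-densities: an $O(n^{1/4})$ approximation for densest
$k$-subgraph. In \emph{STOC}, 2010.

\bibitem{CKRV}
C.~Chekuri, S.~Kannan, A.~Raja, and P.~Viswanath.
Multicommodity flows and cuts in polymatroidal networks.
\emph{SIAM Journal on Computing}, 44(4), 2015.

\bibitem{CDM}
E.~Chlamt\'a\v c, M.~Dinitz, and Y.~Makarychev.
Minimizing the union: tight approximations for small set bipartite vertex
expansion. In \emph{SODA}, 2017. arXiv:1611.07866.

\bibitem{Duan}
Q.~Duan.
Threshold minimum cut with terminal quotas: logarithmic and planar approximation
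algorithms. arXiv:2606.15324, 2026.

\bibitem{GHIM}
M.~X.~Goemans, N.~J.~A.~Harvey, S.~Iwata, and V.~Mirrokni.
Approximating submodular functions everywhere. In \emph{SODA}, 2009.

\bibitem{HKPS}
A.~Hayrapetyan, D.~Kempe, M.~P\'al, and Z.~Svitkina.
Unbalanced graph cuts. In \emph{ESA}, 2005.

\bibitem{LM}
E.~L.~Lawler and C.~U.~Martel.
Computing maximal ``polymatroidal'' network flows.
\emph{Mathematics of Operations Research}, 7(3), 1982.

\bibitem{Racke}
H.~R\"acke.
Optimal hierarchical decompositions for congestion minimization in networks.
In \emph{STOC}, 2008.

\bibitem{RSS}
H.~R\"acke, R.~Schwartz, and R.~Stotz.
Trees for vertex cuts, hypergraph cuts and minimum hypergraph bisection.
In \emph{SPAA}, 2018.

\bibitem{Raghavan}
P.~Raghavan.
Probabilistic construction of deterministic algorithms: approximating packing
integer programs. \emph{Journal of Computer and System Sciences}, 37(2), 1988.

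\bibitem{SF}
Z.~Svitkina and L.~Fleischer.
Submodular approximation: sampling-based algorithms and lower bounds.
\emph{SIAM Journal on Computing}, 40(6), 2011.

\end{thebibliography}

\end{document}
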